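# Optimal Supervised Hashing of Gaussian Data via an Entropic Isoperimetric Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised hashing aims to maximize precision and recall with a given number of bits. Existing analyses usually fix the form of the hash function and compare codes by Hamming distance. We remove both restrictions for jointly Gaussian similar pairs. In every dimension and for every code length $k$, the largest mutual information between the codes of two similar points lies between $k-C(\Lambda+1)$ and $k-c\Lambda$ bits. Here $c,C$ are absolute constants, and $\Lambda$ is an explicit function of $k$ and the eigenvalues of uncorrelated component analysis (UCA). At any recall up to $0.99$, the smallest false positive rate is $2^{-k+\Theta(\Lambda)}$, once $\Lambda$ exceeds a threshold depending on the recall and the noise level. Codes with independent, unbiased bits attain these bounds. For long codes whose $k$ leading components have a common noise level $\sigma$, the optimal loss per bit has order $\sigma\sqrt{\ln(e/\sigma)}$, while under Hamming thresholding it has order $\sigma\ln(e/\sigma)$. The converse rests on a new dimension-free inequality for the entropy of Gaussian partitions.

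## Introduction

A hashing method replaces each data point by a short code and decides from two codes whether the points are similar. Sohn, Kim, and Kim (2016) proposed to design the code directly for precision and recall. They required independent, unbiased bits, restricted attention to signs of projections compared by Hamming distance, and derived UCA hashing under a Gaussian model. This leaves open what precision and recall can be reached by any code and any comparison rule. Two lines of work bear on that question.

**Particular hash functions:** Sign hashing (Charikar 2002), spectral hashing (Weiss, Torralba, and Fergus 2008) and LDA-hash (Strecha et al. 2012) use Hamming distance. Product quantization (Jegou, Douze, and Schmid 2011) compares blocks of bits through tables. When similar points differ by noise of relative size $\sigma$, signs of orthogonal projections lose a fraction of order $\sigma\ln(e/\sigma)$ of their information.

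**Limits on all hash functions:** Deciding from two codes whether their sources are dependent is distributed testing against independence. If only one point is compressed, the asymptotic answer is known (Ahlswede and Csiszár 1986), and for Gaussian data it is the information bottleneck of Chechik et al. (2005). In hashing both points are compressed. That problem was studied by Han (1987), Pichler, Piantanida, and Matz (2022), and Dikshtein, Ordentlich, and Shamai (2022), and no general solution is known. Recent results treat binary sources with one-bit or linear encoders (Chen, Watanabe, and Yu 2026; Cung, Girish, and Telatar 2026). For long codes on Gaussian data, the best converse we know in the literature has the order of the one-sided bound, a lost fraction of order $\sigma^2$.

We determine the loss up to an absolute factor and an additive constant, for every Gaussian spectrum. We first construct a code that rounds the UCA components jointly, in small blocks (**Step 1**). We then show that no scheme has a loss of smaller order (**Step 2**). The answer lies strictly between the two orders above.

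## Formulation

### Problem Formulation

A similar pair is a centered, jointly Gaussian pair in $\mathbb R^d$. Both points have covariance $\mathbf K\succ0$, and their cross-covariance is $\mathbf K-\mathbf K_s/2\succeq0$, where $\mathbf K_s\succ0$ is the covariance of their difference. This is the version of the model of Sohn, Kim, and Kim (2016) in which the two points have the same distribution.

The UCA transformation whitens $\mathbf K$ and diagonalizes $\mathbf K_s$. Afterwards the coordinate pairs $(x_j,y_j)$ are independent, with standard normal marginals and

$$E[x_jy_j]=1-\sigma_j^2,\qquad 0<\sigma_1\le\dots\le\sigma_d\le1. \tag{1}$$

We call this law $P$ the *Gaussian model with noise levels* $\sigma_j$.

A *$k$-bit scheme* consists of measurable maps $\Phi,\Psi:\mathbb R^d\to\{0,1\}^k$ and a rule $\mathcal G\subseteq\{0,1\}^k\times\{0,1\}^k$. It retrieves a pair when $(z,z')=(\Phi(x),\Psi(y))$ lies in $\mathcal G$. A hash function is *efficient* if its output is uniform on $\{0,1\}^k$.

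Entropy $H$, mutual information $I$ and relative entropy $D$ use natural logarithms. We write $\mathcal N$ for the standard Gaussian law on $\mathbb R^d$, and $P_\alpha$ for the Gaussian model in which every correlation is $\cos\alpha$. The entropy distance

$$\operatorname{dist}(U,V)=H(U\mid V)+H(V\mid U)$$

satisfies the triangle inequality. The letters $c,C$ denote positive absolute constants, whose values may change.

### Formulation of Precision and Recall

The *recall* is the probability of retrieving a similar pair. The *retrieval rate* RR, or false positive rate, is the probability of retrieving a pair of independent points. For a given recall and proportion of similar pairs, precision decreases with RR. The optimal precision-recall curve is therefore determined by

$$\mathrm{RR}^*_k(p)=\inf\{\mathrm{RR}:\ k\text{-bit schemes with recall at least }p\}.$$

### Setting the Objective Function

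If similar points were identical, an efficient code would give full recall with $\mathrm{RR}=2^{-k}$. We measure the effect of noise by the *loss* $k+\log_2\mathrm{RR}$. Define

$$\ell(\sigma)=\ln\frac e\sigma,\qquad \psi(\sigma)=\sigma\sqrt{\ell(\sigma)},\qquad R(\sigma)=\sum_{j:\,\sigma_j<\sigma}\log_2\frac{\sigma}{\sigma_j},$$

$$\Lambda=\max_{0<\sigma\le1}\ \psi(\sigma)\,\bigl(k-R(\sigma)\bigr). \tag{2}$$

On $(0,1]$ the function $\psi$ is increasing and at most 1, and $\psi(\sigma/2)\ge\psi(\sigma)/2$. The maximum is attained at some $\sigma_*\ge\sigma_1$. We write $T(\sigma)$ for a quantity of the form $(2\ell(\sigma))^{C\ell(\sigma)}$.

**Theorem 1.** *The following hold for every Gaussian model (1) and every $k\ge1$.*

*(a) Every $k$-bit scheme satisfies*

$$I(z;z')\le(k-c\Lambda)\ln2,\qquad \mathrm{RR}\ge2^{-k+c\Lambda}\,\mathrm{recall}^{\,T(\sigma_*)}.$$

*(b) There is an efficient $\Phi=\Psi$, using at most the $k$ leading UCA components, with*

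$$I(z;z')\ge\bigl(k-C(\Lambda+1)\bigr)\ln2.$$

*For each $p\in(0,1)$, it has a rule with recall at least $p$ and $\mathrm{RR}\le2^{-k+C(\Lambda+1)/(1-p)}$.*

*In particular, if $p\le0.99$ and $\Lambda\ge C\,T(\sigma_*)\ln(1/p)$, then $\mathrm{RR}^*_k(p)=2^{-k+\Theta(\Lambda)}$, with absolute implied constants.*

The last assertion follows directly from (a) and (b). By Jensen's inequality, the bound on RR in (a) also holds for randomized schemes.

## Proposed Method

### Step 1: Rounding Uncorrelated Components in Blocks

When sign bits are perturbed, most of the loss comes from not knowing which bits flipped. We reduce this cost by making changes rarer and letting them affect several bits at once. The tool is the "spherical cube" rounding of Kindler, O'Donnell, Rao, and Wigderson (2008), whose proof we recall.

**Lemma 2.** *There is a random map $r:\mathbb R^n\to\mathbb Z^n$ such that, for all $u,v\in\mathbb R^n$ and $a\in\mathbb Z^n$,*

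$$r(u+a)=r(u)+a,\qquad \|r(u)-u\|_\infty\le1,\qquad \Pr[r(u)\ne r(v)]\le2\pi\|u-v\|_2.$$

*Proof.* Let $f(w)=\prod_j\sqrt2\sin(\pi w_j)$ on $[0,1)^n$ and $f=0$ elsewhere. Let $g$ be the periodic extension of $f^2$. Draw independent uniform pairs $(\xi_i,h_i)\in[0,1)^n\times[0,2^n]$. Trial $i$ *accepts* $u$ if $h_i<g(u+\xi_i)$. Put $r(u)=\lfloor u+\xi_i\rfloor$ for the first accepting trial, and $r(u)=\lfloor u\rfloor$ if there is none. The first two properties are immediate.

Let $t=\frac12\|f^2-f^2(\cdot+v-u)\|_1$. A trial accepts both points and gives them the same value with probability $2^{-n}(1-t)$. It accepts at least one with probability at most $2^{-n}(1+t)$. Hence

$$\Pr[r(u)\ne r(v)]\le2t\le2\|f-f(\cdot+v-u)\|_2\le2\|\partial_{v-u}f\|_2=2\pi\|u-v\|_2.\qquad\square$$

*Proof of Theorem 1(b).* Select the $k$ smallest of the numbers $2^i\sigma_j$, for $i\ge0$ and $1\le j\le d$, breaking ties by smaller $j$. Let $k_j$ be the number selected from coordinate $j$, and let $\tau$ be the largest selected value. Call $j$ *active* if $k_j\ge1$, and let $m$ be the number of active coordinates. Then

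$$2^{k_j}\sigma_j\ge\tau\ \text{ for all }j,\qquad 2^{k_j}\sigma_j\le2\tau\ \text{ for active }j. \tag{3}$$

Let $F$ be the normal distribution function. For active $j$, put $u_j=2^{k_j}F(x_j)$ and $u'_j=2^{k_j}F(y_j)$. Since $F'\le1/\sqrt{2\pi}$, Eq. 3 gives $E(u_j-u_j')^2\le2\tau^2$.

Split the active coordinates into blocks. Round each block by a map that commutes with integer translations, and reduce coordinate $j$ modulo $2^{k_j}$. This defines $\Phi$, with values in the group $\prod_j\mathbb Z/2^{k_j}\mathbb Z$ of order $2^k$. The vector $u$ is uniform on the corresponding torus, so translation invariance makes $\Phi$ efficient. We will choose the rounding so that

$$H(z'-z)\le C(\Lambda+1). \tag{4}$$

We use the maximum-entropy bounds $H(V)\le\ln3+E|V|$ and $H(V)\le2+\ln(1+E|V|)$ for integer-valued $V$.

*Case $\tau\le1$.* Put $n=\lceil\ell(\tau)\rceil$. Use at most $m/n+1$ blocks of size at most $n$, each rounded by Lemma 2. For one block let $\Delta=r(u')-r(u)$. Over the randomness of both the data and $r$,

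$$q:=\Pr[\Delta\ne0]\le9\tau\sqrt n,\qquad |\Delta_j|\le2+|u_j-u_j'|.$$

Conditioning on whether $\Delta=0$ gives

$$H(\Delta)\le q\ln(e/q)+n(4q+2\tau)\le50\,\tau n^{3/2}.$$

Since $H(\Delta\mid r)\le H(\Delta)$, some fixed $r$ satisfies the same bound. Summing over blocks, and using that $\tau n^{3/2}$ is bounded, gives $H(z'-z)\le C(m\psi(\tau)+1)$. By Eq. 3, $R(\tau/2)\le k-m$. Thus $\Lambda\ge m\psi(\tau)/2$, and Eq. 4 follows.

*Case $\tau>1$.* All coordinates are active. Round each by the floor function, which gives $H(z'-z)\le Cd\max(1,\log_2\tau)$. By Eq. 3, each coordinate contributes at least $\max(1,\log_2\tau)$ to $k-R(1/2)$. Taking $\sigma=1/2$ in Eq. 2 proves Eq. 4.

Now $H(z'\mid z)\le H(z'-z)$ gives the bound on information. Put $b=H(z'-z)/\ln2$, and retrieve a pair when its difference has probability at least $2^{-b/(1-p)}$ under $P$. By Markov's inequality the recall is at least $p$. At most $2^{b/(1-p)}$ differences are accepted, and the difference of two independent codes is uniform. This gives the bound on RR. $\square$

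### Step 2: Chaining Similar Pairs

To treat every recall level, we will condition $P$ on retrieval, following the change-of-measure method for strong converses (Tyagi and Watanabe 2020). We therefore work with any law $\nu$ for which $D(\nu\|P)$ is finite.

The first task is to join similar pairs into a nearly straight chain. For $\nu=P$ this is the rotation argument of Kindler and O'Donnell (2012). For general $\nu$ we use the following entropy form of reverse hypercontractivity (Borell 1982; see Liu et al. 2018 for the duality). We include a short proof.

**Lemma 3.** *Let $\Gamma$ be the law of two standard Gaussian vectors whose coordinate pairs are independent and jointly Gaussian, with correlations of absolute value at most $\kappa<1$. Any laws $\mu,\mu'$ on $\mathbb R^d$ have a coupling $\pi$ with*

$$D(\pi\|\Gamma)\le\frac{D(\mu\|\mathcal N)+D(\mu'\|\mathcal N)}{1-\kappa}.$$

*Proof.* Let $\eta$ be the numerator, which we may assume finite. Draw $\zeta=(U,U')\sim\Gamma$. Move $U$ to law $\mu$ and $U'$ to law $\mu'$ by optimal quadratic transport, each using only its own value. Call the result $\zeta+\Delta$, with law $\pi$. The inequality of Talagrand (1996), $W_2^2(\mu,\mathcal N)\le2D(\mu\|\mathcal N)$, gives $E|\Delta|^2\le2\eta$.

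Let $\Sigma$ be the covariance of $\zeta$, and put $A=\Sigma^{-1}-\mathrm{Id}$. The log-density of $\Gamma$ with respect to $\mathcal N\otimes\mathcal N$ is $g(\zeta)=\text{const}-\frac12\zeta^TA\zeta$. By data processing, the mutual information under $\pi$ is at most $I(U;U')=Eg(\zeta)$. Therefore

$$D(\pi\|\Gamma)\le\eta+Eg(\zeta)-Eg(\zeta+\Delta)=\eta+E\,\Delta^TA\zeta+\tfrac12E\,\Delta^TA\Delta.$$

The diagonal blocks of $\operatorname{Cov}(A\zeta,\zeta)=\mathrm{Id}-\Sigma$ vanish. Each block of $A\zeta$ is thus centered and independent of the same block of $\Delta$, so the middle term is zero. Finally $A\preceq\frac\kappa{1-\kappa}\mathrm{Id}$. $\square$

Optimal couplings can be selected measurably (Villani 2009, Corollary 5.22), so Lemma 3 can be applied to conditional laws.

For $\sigma\in(0,1]$, put $\theta=\arccos(1-\sigma^2)$. Then $\sqrt2\,\sigma\le\theta\le\pi\sigma/2$.

**Lemma 4.** *Suppose all noise levels of $P$ are at least $\sigma$, and $D(\nu\|P)=\eta<\infty$. For every $\alpha\in[\theta,\pi/2]$ there are random vectors $X_0,\dots,X_n$, with $n$ even and $n\le16\alpha/\theta$, such that:*

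- *$(X_i,X_{i'})\sim\nu$ whenever $i$ is even and $|i-i'|=1$;*
- *$D(\operatorname{law}(X_0,X_n)\|P_\alpha)\le T_0\eta$, where $T_0=2\sigma^{-2}(20\ell)^{4\ell}$ and $\ell=\ell(\sigma)$.*

*Proof.* We first describe one doubling step, with target angle $\beta$. Write the correlations of $P$ as $\cos\theta_j$, and put

$$U_j=\frac{x_j-y_j\cos\theta_j}{\sin\theta_j},\qquad \kappa_j=1-\frac{1-\cos\beta}{\sin^2\theta_j}.$$

Draw $y$ from its marginal under $\nu$. Couple two copies of the conditional law of $U$ by Lemma 3, with reference correlations $\kappa_j$. We obtain $(x,y,x')$ in which both $(x,y)$ and $(x',y)$ have law $\nu$. In the reference Gaussian triple, $x_j$ and $x'_j$ have correlation $\cos^2\theta_j+\kappa_j\sin^2\theta_j=\cos\beta$. The chain rule and data processing give

$$D(\operatorname{law}(x,x')\|P_\beta)\le\frac{2\eta}{1-\max_j|\kappa_j|}. \tag{5}$$

Apply this first with $\beta=\theta$. Then $0\le\kappa_j\le1-\sigma^2$, so we get a chain of length 2 whose endpoint divergence is at most $2\eta/\sigma^2$.

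Now put $\varepsilon=1/(2\ell)$. Given a chain for angle $a$, apply the doubling step to the law of its endpoints, with $P_a$ in place of $P$ and with

$$a\le\beta\le\min\{(2-\varepsilon)a,\ \pi/2\}.$$

Fill in each half from the conditional law of the old chain given its endpoints, traversing the second half backwards. This doubles the length and preserves the first property.

In this step all $\kappa_j$ equal $\kappa=1-2\sin^2(\beta/2)/\sin^2a$. Since $\beta\ge a$, we have $\kappa\le1/2$. Moreover

$$\sin a-\sin(\beta/2)\ge2\cos(3\pi/8)\sin(\varepsilon a/4)\ge\frac{\varepsilon}{10}\sin a,$$

so $1+\kappa\ge\varepsilon/5$. By Eq. 5, the divergence grows by a factor of at most $20\ell$.

We reach $\alpha$ after $N=\lceil\ln(\alpha/\theta)/\ln(2-\varepsilon)\rceil$ such steps. Since $\ln(\alpha/\theta)\le\ell$, we have $N\le4\ell$. The final length is

$$2^{N+1}=2(2-\varepsilon)^N(1-\varepsilon/2)^{-N}\le4\,\frac\alpha\theta\Bigl(1-\frac1{4\ell}\Bigr)^{-4\ell}\le16\,\frac\alpha\theta.\qquad\square$$

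### Step 2: An Entropic Isoperimetric Inequality

Lemma 4 with $\alpha=\pi/2$ already forces a lost fraction of order $\sigma$. To gain the factor $\sqrt{\ell(\sigma)}$ we use all angles together.

Let $X$ have a law $\mu$ with $D(\mu\|\mathcal N)<\infty$, and let $Z=\Phi(X)$ take finitely many values. Let $(B_t)_{0\le t\le1}$ be a Brownian bridge from $0$ to $X$. For $t,s<1$ define

$$v_t=\frac{E[X\mid Z,B_t]-B_t}{1-t},\qquad J(t)=E|v_t|^2,\qquad S(s)=\int_0^sJ(t)^2\,dt.$$

The vector $v_t$ is the Föllmer drift conditional on $Z$, familiar from the proof of the logarithmic Sobolev inequality by Lehec (2013).

For $t<s$, the bridge satisfies $E[B_s\mid X,B_t]=B_t+\frac{s-t}{1-t}(X-B_t)$, and $B_t$ is independent of $X$ given $B_s$. Consequently

$$v_t=\frac{E[B_s\mid Z,B_t]-B_t}{s-t}=E[v_s\mid Z,B_t]. \tag{6}$$

In particular $J$ is nondecreasing. It is finite on $[0,1)$ because $X$ has a finite second moment.

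We also use the identity of Guo, Shamai, and Verdú (2005). If $W$ has a finite second moment and $(B_t)$ is a Brownian bridge from $0$ to $W$ on $[0,s]$, it states that

$$I(W;B_t)=\frac12\int_0^t\frac{E|W-E[W\mid B_r]|^2}{(s-r)^2}\,dr\qquad(t<s). \tag{7}$$

The next lemma is the main step. It uses a second code to bound $S(s)$ in terms of its own derivative.

**Lemma 5.** *Let $s=\cos\alpha\in(0,1)$. Suppose $X'$ is coupled to $X$ with $D(\operatorname{law}(X,X')\|P_\alpha)\le\eta$. Put $Z'=\Phi(X')$ and $\delta=\operatorname{dist}(Z,Z')$. Then*

$$2\bigl(H(Z)-\delta-4\eta\bigr)\ \le\ \sqrt{S(s)}\ \le\ 4\sqrt{J(s)\,\delta}+\frac{8\eta}{1-s}.$$

*Proof.* **A common ancestor.** Let $Q$ be the law of $(W,X,X')$ when $W\sim N(0,s\,\mathrm{Id})$ and, given $W$, the points $X,X'$ are independent with law $Q_W=N(W,(1-s)\mathrm{Id})$. The law of $(X,X')$ under $Q$ is $P_\alpha$. Given $X$, corresponding coordinates of $W$ and $X'$ have correlation $\sqrt{s/(1+s)}\le1/\sqrt2$.

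Given $X$, use Lemma 3 to couple the actual conditional law of $X'$ with the $Q$-conditional law of $W$. The resulting triple has relative entropy at most $4\eta$ from $Q$, and $(X,W)$ has the law of $(X,B_s)$. The chain rule gives

$$I(X;X'\mid W)+E\,D\bigl(\operatorname{law}(X\mid W)\,\|\,Q_W\bigr)\le4\eta. \tag{8}$$

Set $B_s=W$, and generate $(B_t)_{t<s}$ as a bridge to $W$ using fresh randomness. This preserves the joint law of $X$ and $(B_t)_{t\le s}$.

**The lower bound.** Apply Eq. 7 to the bridge ending at $X$, with and without conditioning on $Z$, and subtract. We get

$$2I(Z;W)=\int_0^sE\bigl|v_t-E[v_t\mid B_t]\bigr|^2dt\le\int_0^sJ(t)\,dt\le\sqrt{S(s)}.$$

By Eq. 8,

$$H(Z\mid W)=H(Z\mid Z',W)+I(Z;Z'\mid W)\le\delta+4\eta.$$

Together these prove the lower bound.

**The upper bound.** For $t<s$ define

$$v'_t=\frac{E[W\mid Z',B_t]-B_t}{s-t},\qquad w_t=\frac{E[W\mid Z,Z',B_t]-B_t}{s-t}.$$

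Apply Eq. 7 conditionally on $Z$ and conditionally on $(Z,Z')$, and subtract. By Eq. 6,

$$\frac12\int_0^tE|w_r-v_r|^2dr=I(Z';B_t\mid Z)\le H(Z'\mid Z).$$

The same argument applies with the two codes exchanged. Hence

$$\int_0^sE|v_t-v'_t|^2dt\le4\delta. \tag{9}$$

Next let $\bar v=E[v_s\mid Z',W]$. Draw $\tilde X$ afresh from the law of $X$ given $(Z,W)$. Then $(\tilde X,W)$ has the law of $(X,W)$, and

$$(1-s)\bar v=E[\tilde X\mid Z',W]-W,\qquad I(\tilde X;Z'\mid W)\le I(X;X'\mid W).$$

A law with mean $a$ has relative entropy at least $|a-W|^2/(2(1-s))$ from $Q_W$. Thus Eq. 8 gives

$$\frac{1-s}2E|\bar v|^2\le E\,D\bigl(\operatorname{law}(\tilde X\mid Z',W)\,\|\,Q_W\bigr)\le4\eta. \tag{10}$$

The vector $v_s-\bar v$ has conditional mean zero given $(Z',W,B_t)$, so it is orthogonal to $v'_t$. Its mean square is at most $J(s)$. Using Eq. 6,

$$\begin{aligned}J(t)=E\langle v_s,v_t\rangle&=E\langle v_s-\bar v,\ v_t-v_t'\rangle+E\langle\bar v,v_t\rangle\\&\le\sqrt{J(s)\,E|v_t-v'_t|^2}+\tfrac12E|\bar v|^2+\tfrac12J(t).\end{aligned}$$

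Therefore $J(t)\le2\sqrt{J(s)E|v_t-v_t'|^2}+E|\bar v|^2$. Take the $L^2(0,s)$ norm in $t$ and apply Eqs. 9 and 10. $\square$

**Theorem 6.** *Let $P$ be a Gaussian model, in any dimension, whose noise levels are all at least $\sigma$. Let $(x,y)\sim\nu$ with $D(\nu\|P)<\infty$, and let $\Phi,\Psi$ be measurable maps with finite ranges. Then*

$$\operatorname{dist}\bigl(\Phi(x),\Psi(y)\bigr)\ \ge\ \frac{\psi(\sigma)}{300}\Bigl(H(\Phi(x))-T(\sigma)\,D(\nu\|P)\Bigr).$$

*In particular, under $P$ itself,*

$$H\bigl(\Phi(y)\mid\Phi(x)\bigr)\ \ge\ \frac1{600}\,\sigma\sqrt{\ln(e/\sigma)}\;H(\Phi(x)).$$

*Proof.* Write $\delta$ for the distance, $h=H(\Phi(x))$ and $\eta=D(\nu\|P)$. Choose $T(\sigma)\ge32T_0/\sigma^2$. We may assume $h>T(\sigma)\eta$. Put

$$M=\frac{16\delta}{\theta h}.$$

For $\alpha\in[\theta,\pi/2]$, let $(X,X')$ be the endpoints from Lemma 4. Let $\delta_\alpha$ be the entropy distance between their codes under $\Phi$, and let $\eta_\alpha$ be their divergence from $P_\alpha$. The triangle inequality and $1-\cos\alpha\ge\sigma^2$ give

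$$\delta_\alpha\le Mh\alpha,\qquad \frac{4\eta_\alpha}{1-\cos\alpha}\le\frac h8. \tag{11}$$

The law of $X$ is the first marginal of $\nu$ for every $\alpha$. So the functions $J$ and $S$ are the same for all these couplings.

At $\alpha=\pi/2$ the reference law is a product, so $I(X;X')\le\eta_\alpha$. Hence $h\le Mh\pi/2+h/8$, and $M>1/2$. Put $\alpha_0=1/(8M)<1/4$. We claim that

$$\ln(\alpha_0/\theta)\le512M^2. \tag{12}$$

This is trivial if $\alpha_0\le\theta$. Otherwise take $\alpha\in[\theta,\alpha_0]$ and $s=\cos\alpha$. Lemma 5 and Eq. 11 give

$$\tfrac32h\le\sqrt{S(s)}\le4\sqrt{J(s)Mh\alpha}+\tfrac14h.$$

The last term is at most $\frac16\sqrt{S(s)}$, so $S(s)\le24Mh\alpha J(s)$. Since $S'=J^2$ almost everywhere,

$$-\frac{d}{ds}\frac1{S(s)}\ge\frac1{576M^2h^2\alpha^2}.$$

Integrate from $s=\cos\alpha_0$ to $s=\cos\theta$, and use $\sin\alpha\ge\alpha/2$:

$$\frac4{9h^2}\ge\frac1{S(\cos\alpha_0)}\ge\int_\theta^{\alpha_0}\frac{\sin\alpha\,d\alpha}{576M^2h^2\alpha^2}\ge\frac{\ln(\alpha_0/\theta)}{1152M^2h^2}.$$

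This proves Eq. 12. Since $\theta\le\pi\sigma/2$ and $M>1/2$,

$$\ell(\sigma)\le\ln(\alpha_0/\theta)+\ln(4\pi eM)\le600M^2.$$

With $\theta\ge\sqrt2\sigma$ we obtain $\delta=M\theta h/16\ge\psi(\sigma)h/300$. For the last assertion take $\nu=P$ and $\Psi=\Phi$, so that the two conditional entropies are equal. $\square$

### Step 2: Bounding Every Scheme

Theorem 6 sees only the smallest noise level. To use the whole spectrum, we reveal part of the signal in the least noisy components.

*Proof of Theorem 1(a).* Put $\sigma=\sigma_*/2$. For each $j$ with $\sigma_j<\sigma$, let $b_j=\sigma_j/\sigma$ and $a_j=\sqrt{1-b_j^2}$. Under $P$ we can write

$$x_j=a_jo_j+b_j\tilde x_j,\qquad y_j=a_jo_j+b_j\tilde y_j,$$

where $o_j$ is standard normal and independent of the pair $(\tilde x_j,\tilde y_j)$, which has noise level $\sigma$. Leave the other coordinates unchanged. Given $o$, the pair $(\tilde x,\tilde y)$ follows a Gaussian model with all noise levels at least $\sigma$.

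Let $\nu$ be any law of $(x,y)$ with $\eta=D(\nu\|P)<\infty$. Extend it to $o$ by the kernel $P(o\mid x,y)$, which leaves $\eta$ unchanged.

We first bound the information revealed by $o$. Let $g$ be the log-density of $P_{x,o}$ with respect to $P_x\otimes P_o$. A Gaussian integral gives

$$2\ln E_Pe^{g/2}=\sum_{j:\,\sigma_j<\sigma}\Bigl(\ln\frac1{b_j}-\ln\bigl(1-\tfrac14a_j^2\bigr)\Bigr)\le\sum_{j:\,\sigma_j<\sigma}\ln\frac2{b_j}\le R(\sigma_*)\ln2.$$

The variational formula for relative entropy gives $E_\nu g\le2\eta+2\ln E_Pe^{g/2}$. Hence

$$I_\nu(x;o)\le D(\nu_{x,o}\|P_x\otimes P_o)\le\eta+E_\nu g\le R(\sigma_*)\ln2+3\eta. \tag{13}$$

Apply Theorem 6 conditionally on $o$ and average. The conditional divergences average to at most $\eta$, and conditioning cannot increase either term of the entropy distance. With Eq. 13, this yields

$$\operatorname{dist}_\nu(z,z')\ge\frac{\psi(\sigma)}{300}\Bigl(H_\nu(z)-R(\sigma_*)\ln2-(T(\sigma)+3)\eta\Bigr).$$

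Let $L=k\ln2-I_\nu(z;z')\ge0$. Then $\operatorname{dist}_\nu(z,z')\le2L$ and $H_\nu(z)\ge k\ln2-L$. Rearranging, and enlarging the constant in $T$, we obtain

$$I_\nu(z;z')\le(k-c\Lambda)\ln2+T(\sigma_*)\,\eta. \tag{14}$$

Taking $\nu=P$ proves the first assertion.

For the second, assume the recall is positive and let $\nu$ be $P$ conditioned on retrieval. Then $\eta=\ln(1/\mathrm{recall})$. Since $\nu_{z,z'}$ is supported on $\mathcal G$,

$$\ln\frac1{\mathrm{RR}}\le D(\nu_{z,z'}\|P_z\otimes P_{z'})\le I_\nu(z;z')+2\eta. \tag{15}$$

Combining Eqs. 14 and 15, and enlarging $T$ once more, completes the proof. $\square$

## Discussion

### Comparison with Hamming-based Methods

A *Hamming scheme* has $\Psi=\Phi$ and retrieves a pair when $d_H(z,z')\le\gamma$. The map $\Phi$ need not be projection-based or efficient.

**Theorem 7.** *In the Gaussian model (1), if $k\sigma_1\ge144$, every $k$-bit Hamming scheme satisfies*

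$$\mathrm{RR}\ge2^{-k+ck\sigma_1\ell(\sigma_1)}\,\mathrm{recall}^{\,T(\sigma_1)}.$$

*If $d\ge k$, the signs of the $k$ leading UCA components, with $\gamma=k\sigma_k$, have recall at least $1/2$ and $\mathrm{RR}\le2^{-k}e^{k\sigma_k\ell(\sigma_k)}$.*

*Proof.* Write $\sigma=\sigma_1$, and let $V(r)$ be the size of a Hamming ball of radius $r$. We may assume the recall is positive.

Suppose $\gamma\le\sigma k/72$. Let $\nu$ be $P$ conditioned on retrieval, and apply Lemma 4 with $\alpha=\pi/2$. The chain has at most $18/\sigma$ steps, so its endpoint codes differ in at most $k/4$ bits. Their mutual information is at most $T_0\eta$. Since $V(k/4)\le2^{0.82k}$,

$$I_\nu(z;z')\le H_\nu(z)\le0.82\,k\ln2+T_0\eta.$$

The claim follows from Eq. 15, because $\sigma\ell(\sigma)\le1$.

Suppose instead that $\gamma>\sigma k/72$, and put $r=\lfloor\sigma k/144\rfloor\ge\sigma k/288$. Two codes in the same ball of radius $r$ are retrieved. By the Cauchy–Schwarz inequality,

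$$V(r)\,\mathrm{RR}\ge\sum_{a\in\{0,1\}^k}\Pr[d_H(z,a)\le r]^2\ge2^{-k}V(r)^2.$$

The claim follows from $V(r)\ge(k/r)^r\ge(144/\sigma)^{\sigma k/288}$.

For the UCA signs, bit $j$ flips with probability $\arccos(1-\sigma_j^2)/\pi\le\sigma_k/2$. Markov's inequality gives the recall. The code is efficient, so $\mathrm{RR}=2^{-k}V(k\sigma_k)\le2^{-k}(e/\sigma_k)^{k\sigma_k}$. $\square$

**Corollary 8.** *Suppose $d\ge k$ and $\sigma_1=\dots=\sigma_k=\sigma$, with $k$ sufficiently large in terms of $\sigma$. At recall at least $1/2$, the least loss is $\Theta(k\sigma\sqrt{\ln(e/\sigma)})$ among all schemes, and $\Theta(k\sigma\ln(e/\sigma))$ among Hamming schemes.*

*Proof.* We have $R(\sigma)=0$, and $R(t)\ge k$ for $t\ge2\sigma$. Hence $k\psi(\sigma)\le\Lambda\le2k\psi(\sigma)$. Apply Theorems 1 and 7. $\square$

The same computation and Theorem 1(b) show that the factor $\psi(\sigma)$ in Theorem 6 has the best possible order.

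Table 1 compares the three ways of matching a query. Its first row is the known one-sided result.

**Table 1:** Optimal loss per bit for $d=k\to\infty$ and a common noise level $\sigma$.

| Comparison | Order of loss per bit | Attained by |
|---|---|---|
| Uncompressed query, any rule | $\sigma^2$ | Vector quantization |
| Two codes, any rule | $\sigma\sqrt{\ln(e/\sigma)}$ | UCA with block rounding |
| Two codes, Hamming threshold | $\sigma\ln(e/\sigma)$ | UCA with signs |

### Scope of the Bounds

Theorem 1 determines the order of the loss, but not its leading constant. It says most when $\Lambda$ is small compared with $k$, as in near-duplicate retrieval.

The bounds on mutual information hold at every code length. The matching bounds at fixed recall require $\Lambda$ to be large, and some such condition is necessary. Take $d=k=\lfloor(18\sigma)^{-2}\rfloor$ with a common small noise level $\sigma$, and round all coordinates in one block. The estimate in Step 1 shows that, for some rounding, exact matching has recall at least $1/2$ and $\mathrm{RR}=2^{-k}$. So the exponent of the recall in Theorem 1(a) must be at least of order $\sqrt{\ell(\sigma)}/\sigma$. Our exponent is quasi-polynomial in $1/\sigma$, and we have not determined its optimal order.

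## Conclusion

For Gaussian similar pairs, the quantity $\Lambda$ gives the information lost by the best $k$-bit hash, up to an absolute factor and an additive constant. When $\Lambda$ is large enough, it also gives the order of the optimal loss in retrieval rate at fixed recall. Restricting to efficient codes and to the leading UCA components then costs only a constant factor in this loss. Restricting to Hamming comparison costs a factor of order $\sqrt{\ln(e/\sigma)}$ for long codes with a flat leading spectrum.
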